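# How Far Blind Image Deblurring by Local Pixel Clustering Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Mukherjee and Qiu (2018) deblur an image by comparing a local mean with a local median and, where the two differ, clustering the nearby pixels into two groups. We determine how accurate this scheme can be made with a single bandwidth of at most $n/\log^2 n$ pixels. We consider $n\times n$ piecewise Lipschitz images with smooth edges and jumps bounded away from zero. The noise is Gaussian, or symmetric and nearly Gaussian. The unknown blur is symmetric, is Lipschitz in location, and has extent $r\le(\log n)^{-4}$.

With Gaussian noise, the mean–median test degenerates at jumps of about $1.833$ noise standard deviations. As a result, at any fixed significance level and even with the oracle bandwidth, the worst-case mean squared error is at least of order $n^{-3/4}+r^{3/4}n^{-1/4}+r^{3/2}$. An arbitrarily small change of the noise density raises this to $n^{-2/3}+r$, the rate of linear smoothing. When any test may be used, we find the best rate, up to logarithmic factors, for every nondecreasing Lipschitz intensity kernel. It is $n^{-1}+r^{3/2}$ for the published kernel and $n^{-1}+r^2$ for kernels that vanish near zero. No estimator improves on the last rate.

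*Keywords:* Blind image deblurring; Clustering; Edge detection; Lower bounds; Median filtering; Minimax rate.

# 1 Introduction

A recorded image usually differs from the scene in two ways. Defocus and motion spread each point over its neighbors, and the sensor adds noise. Averaging removes the noise but widens the edges further, so a restoration method has to decide which pixels may be averaged together.

The usual model for the observed intensity at a pixel $x=(x_1,x_2)\in n^{-1}\mathbb Z^2$ is
$$Z(x)=G\{f\}(x)+\varepsilon(x),\qquad G\{f\}(x)=\int f(x-u)\,g_x(du). \tag{1}$$
Here $f$ is the true image, $g_x$ is the point spread function (psf) at $x$, and $\varepsilon$ is noise. Blind image deblurring asks for $f$ when the psf is unknown. An estimate is judged by
$$\mathrm{MSE}(\hat f)=n^{-2}\sum_{x\in\Omega_n}\{\hat f(x)-f(x)\}^2,\qquad \Omega_n=\{1/n,\dots,1\}^2 .$$

For images without blur, the limits of many local filters are known. No estimator has a worst-case error below order $n^{-1}$ on images with edges (cf., Korostelev and Tsybakov (1993)). Arias-Castro and Donoho (2009) showed that linear and median filters both have rate $n^{-2/3}$, and that a two-scale median has rate $n^{-6/7}$. Neighborhood filters and nonlocal means were analyzed by Arias-Castro et al. (2012) and Maleki et al. (2012). Pixels were grouped by presmoothed intensities in Salmon et al. (2012), and by local clustering in Mukherjee and Qiu (2015).

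For unknown blur that changes with location, procedures based on jump regression have been developed (e.g., Qiu and Kang (2015), Kang (2020)), but we know of no matching upper and lower risk bounds for them. The procedure of Kang, Mukherjee and Qiu (2018), called KMQ below, belongs to this group. Its authors prove a limit theorem that calibrates their edge test at continuity points, and they assess the restored image numerically. They leave open the theory of bandwidth selection and adaptation to the blur extent.

This paper finds the limits of that procedure. We start from a fact used by Arias-Castro and Donoho (2009): in the presence of noise, a median filter turns a step into a ramp as wide as its window. We show that this has two opposite effects. The ramp can be tangent to the one produced by the local mean, and then the edge test misses a wide band of pixels. On the other hand, the ramp is S-shaped, which forces the boundary between the two clusters to fall between the edge and the pixel being restored. The first effect gives lower bounds that no choice of bandwidth avoids. The second shows that, under the conditions of Section 2.2, two small changes make the procedure minimax optimal up to a factor $\sqrt{\log n}$.

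Section 2 describes the procedures and assumptions. Section 3 states the results, and Section 4 contains some remarks. Proofs are in the appendix.

# 2 Methodology

Subsection 2.1 describes the KMQ procedure and a modification. Subsection 2.2 lists the regularity conditions.

## 2.1 The Procedure and a Modification

To avoid boundary corrections, we assume that (1) is observed on $[-1,2]^2$. For an integer bandwidth $k$, put $h=k/n$. Let $O(x)$ be the set of pixels within distance $h$ of $x$, and let $N=\pi k^2+O(k)$ be its size. Put $K_y=K((y-x)/h)$. On this symmetric window the local linear estimator is
$$\hat a(x)=\sum_{y\in O(x)}K_yZ(y)\Big/\sum_{y\in O(x)}K_y .$$
Let $\tilde a(x)$ be the center weighted median of $Z$ over $O(x)$.

The values $\{\tilde a(y):y\in O(x)\}$ are split at a cut-off $c_0$ that maximizes the ratio of the between-group to the within-group sum of squares. Let $O'(x)$ be the group containing $x$, and let $\tilde a_{\rm ext}$ be the value in that group farthest from $c_0$. For an intensity kernel $L$, the cluster estimate is
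$$\hat f_c(x)=\frac{\sum_{y\in O'(x)}w_yZ(y)}{\sum_{y\in O'(x)}w_y},\qquad w_y=K_y\,L\!\left(\frac{|\tilde a(y)-c_0|}{|\tilde a_{\rm ext}-c_0|}\right). \tag{2}$$
The maximizer $c_0$ may be selected by any fixed rule that commutes with adding a constant to the data. If (2) is undefined, we set $\hat f_c=\hat a$. The KMQ estimate with threshold $u$ is
$$\hat f_{k,u}(x)=\begin{cases}\hat f_c(x),&|\hat a(x)-\tilde a(x)|>u,\\ \hat a(x),&\text{otherwise.}\end{cases} \tag{3}$$

The modification replaces the test in (3) by a local range, which is a classical edge detector (cf., Pitas and Venetsanopoulos (1986)).

**Modified Procedure**

1. Compute $\hat a$ and $\tilde a$ with bandwidth $k$.
2. At each pixel $x$, compute $\max_{O(x)}\tilde a-\min_{O(x)}\tilde a$.
3. If this range exceeds the constant $u_*$ defined in (9), estimate $f(x)$ by (2). Otherwise, estimate it by $\hat a(x)$.

We denote the result by $\hat f^{\rm mod}_k$.

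## 2.2 Regularity Conditions

Fix $M\ge10$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

- (C1) The image equals $f_1$ on a set $D$ and $f_0$ elsewhere. Both functions are $M$-Lipschitz and bounded by $M$, and $|f_1-f_0|\ge2/M$ on $\partial D$. Each point of $\partial D$ is touched by two open discs of radius $1/M$, one in $D$ and one in its complement.
- (C2) Each $g_x$ is a probability measure on $\{|u|\le r\}$ that is invariant under $u\mapsto-u$. The total variation distance between $g_x$ and $g_y$ is at most $M|x-y|$.
- (C3) The errors are i.i.d. and sub-Gaussian, with distribution function $\Psi$. Their density $\psi$ is even and has a bounded derivative and finite Fisher information. Moreover $\delta:=\sup|\psi-\phi|\le\delta_0$, where $\delta_0>0$ is a small constant depending only on $M$.
- (C4) $K(v)=(2/\pi)(1-|v|^2)_+$, the center weight is fixed, and $L$ is a nondecreasing Lipschitz density on $[0,1]$.
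- (C5) $0\le r\le(\log n)^{-4}$, and bandwidths satisfy $1\le k\le n/\log^2n$.

The published choices satisfy (C4), with $L(v)\propto e^{v^2/2}$. Let $\mathcal F_r$ be the set of pairs $(f,g)$ satisfying (C1) and (C2). Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $k$, $r$ or $(f,g)$.

# 3 Theoretical Study

## 3.1 A Test Image

Put $F=\Phi-1/2$. The ratio
$$\frac{F(d)}{d\,\phi(d)}=\sum_{j\ge0}\frac{d^{2j}}{1\cdot3\cdots(2j+1)} \tag{4}$$
increases from $1$ to $\infty$ on $d>0$. Let $d_*\approx0.9166$ be the point where it equals $4/3$.

Consider the four horizontal strips $I_j=\{(2j-2)/7\le x_2\le(2j-1)/7\}$, $j=1,\dots,4$. Define
$$f^*(x)=d_*\,\mathrm{sgn}(x_1-\tfrac12)+\lambda(x_2)\min\{|x_1-\tfrac12|,\tfrac12\},$$
with either one-sided value on the edge itself. Here $\lambda=1$ on $I_2$ and $\lambda=0$ on the other strips.

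The psf $g^*$ is the point mass at zero on $I_1$ and $I_2$. It is a uniform horizontal motion blur of half-length $r$ on $I_3$ and of half-length $\theta r$ on $I_4$, where $\theta$ is a small constant fixed in Appendix B. Both $\lambda$ and the measure $g^*_x$ are interpolated linearly in $x_2$ between the strips and are constant beyond them. Then $(f^*,g^*)\in\mathcal F_r$, and the jump size is $2d_*\approx1.833$.

## 3.2 Limits of the Published Procedure

**Proposition 1.** *Assume (C4) and (C5), fix $u_0>0$, and let the data come from $(f^*,g^*)$.*

*(a) If the noise is standard normal and $L(0)>0$, then with probability tending to one,*
$$\min_k\inf_{u\ge u_0/k}\mathrm{MSE}(\hat f_{k,u})\ge c\left(n^{-3/4}+r^{3/4}n^{-1/4}+r^{3/2}\right).$$

*(b) There are smooth unimodal densities $\psi$ that satisfy (C3), are arbitrarily close to $\phi$ in the $C^1$ norm, and have the following property. For each $L$, with probability tending to one,*
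$$\min_k\inf_{u\ge u_0/k}\mathrm{MSE}(\hat f_{k,u})\ge c\left(n^{-2/3}+r\right).$$

The minimum is taken after seeing both the data and the true image. The bounds therefore apply to every rule for selecting one bandwidth in the range (C5), including the modified cross validation of Kang et al. (2018). Their threshold at level $\alpha$ is at least $z_{1-\alpha/2}\hat\sigma^2/(3\pi k)$, by completing the square in their formula. So it is covered whenever the variance estimate $\hat\sigma^2$ stays away from zero.

Part (b) is sharp. The plain smoother $\hat a$ has risk $O(k^{-2}+h+r)$ on $\mathcal F_r$, which is $O(n^{-2/3}+r)$ for $k\asymp n^{1/3}$. The noise in (b) has mean and median zero, as Kang et al. require. Their noise assumptions thus allow no better worst-case rate for (3) than that of a filter which does no deblurring.

## 3.3 The Best Rate with Any Edge Test

No edge test can do better than choosing the more accurate of the two estimates at every pixel. The error of this ideal choice is
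$$\mathcal E(k)=n^{-2}\sum_{x\in\Omega_n}\min\left[\{\hat a(x)-f(x)\}^2,\{\hat f_c(x)-f(x)\}^2\right].$$
Define
$$\Lambda(t)=\int_0^{\min(t,1)}L(v)\,dv,\qquad b_L(r)=\inf_{h>0}\left\{h^2+r\Lambda(r/h)^2\right\},\qquad R=n^{-1}+b_L(r).$$

**Proposition 2.** *Assume (C3)–(C5).*

*(a) For data from $(f^*,g^*)$, with probability tending to one, $\min_k\mathcal E(k)\ge cR/\log n$. If $b_L(r)\ge C\sqrt{\log n}/n$, the factor $1/\log n$ can be omitted.*

*(b) For a sufficiently large constant $C_0$ and $k=\lceil C_0n\sqrt R\,\rceil$,*
$$\sup_{\mathcal F_r}E\,\mathrm{MSE}(\hat f^{\rm mod}_k)\le C\left\{b_L(r)+\sqrt{\log n}/n\right\}.$$

So $R$ is the best worst-case rate of the clustering scheme up to logarithmic factors. It is the best rate up to constants when $b_L(r)\ge C\sqrt{\log n}/n$. Table 1 evaluates it.

Table 1: The rate $R$ for different intensity kernels.

| Behavior of $L$ near $0$ | $R$, up to constants |
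|---|---|
| $L(0)>0$, as published | $n^{-1}+r^{3/2}$ |
| $L(v)\asymp v^q$, $q\ge1$ | $n^{-1}+r^{(2q+3)/(q+2)}$ |
| $L=0$ on some $[0,v_0]$, $v_0>0$ | $n^{-1}+r^2$ |

If $L$ is positive on $(0,1]$, then $b_L(r)/r^2\to\infty$ as $r\to0$. Indeed, $b_L(r)\le Cr^2$ forces $h\le Cr$ and hence $r\Lambda(1/C)^2\le Cr^2$, which fails for small $r$. The last row of the table therefore requires giving up the assumption of Kang et al. that $L$ has support $[0,1]$.

## 3.4 Comparison with All Estimators

**Proposition 3.** *Under (C3) and (C5), every estimator $\hat f$ satisfies*
$$\sup_{\mathcal F_r}E\,\mathrm{MSE}(\hat f)\ge c\,(n^{-1}+r^2).$$

Take, for instance, $L(v)=8(v-1/2)_+$. The modified procedure is then minimax on $\mathcal F_r$ within a factor $C\sqrt{\log n}$, and within a constant when $r^2\ge\sqrt{\log n}/n$. The classes $\mathcal F_r$ are nested, so one bandwidth $k\asymp\sqrt n$ gives risk $O(\sqrt{\log n}/n)$ for all $r\le n^{-1/2}$. In this range the blur extent need not be known.

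# 4 Concluding Remarks

Under (C1)–(C5), the clustering rule and the single bandwidth of the KMQ procedure are enough for nearly optimal restoration. The polynomial losses come from the mean–median test and from the weight given to pixels close to the cut-off.

Several questions remain. First, we have not shown that the Gaussian bound in Proposition 1(a) is attained by (3). Second, the bandwidth in Proposition 2(b) uses an upper bound on $r$, and the constants $u_*$ and $C_0$ use $M$ and the noise scale. Third, our conditions exclude corners, junctions, abrupt changes of the psf, and noise far from Gaussian. Finally, the results are asymptotic, and we have not measured the gains at practical image sizes.

# Appendix

## A Mean, Median and Clusters at a Straight Edge

Consider an unblurred straight edge with levels $\pm d$, where $d\in[1/M,M]$, and with standard normal noise. Distances are measured in units of $h$. Let $S$ be the first coordinate of a uniform point in the unit disc. Its density is $\omega(s)=(2/\pi)(1-s^2)_+^{1/2}$. Put
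$$A(s)=E\,\mathrm{sgn}(s+S),\qquad B(s)=\int\mathrm{sgn}(s+v_1)K(v)\,dv .$$
These functions are odd, with $A'=2\omega$ and $B'(s)=\frac{16}{3\pi}(1-s^2)_+^{3/2}$.

At signed distance $s$ from the edge, the population kernel mean is $dB(s)$. The population median $H(s)$ is that of a mixture of $N(\pm d,1)$ with weights $\{1\pm A(s)\}/2$. It solves
$$\alpha(H(s))=A(s),\qquad \alpha(t)=\frac{F(d+t)-F(d-t)}{F(d+t)+F(d-t)} . \tag{5}$$
Hence $H'(0)=(4/\pi)F(d)/\phi(d)$. This equals $dB'(0)$ exactly when $d=d_*$.

**Lemma 1.** *$H$ is odd and continuously differentiable, and it equals $d$ on $[1,\infty)$. Its derivative is strictly decreasing on $[0,1]$.*

*Proof.* For $0\le t<d$, put $p=d+t$ and $q=d-t$. Then
$$\alpha'(t)=\frac{2\{\phi(p)F(q)+\phi(q)F(p)\}}{\{F(p)+F(q)\}^2}>0 .$$
The denominator is nonincreasing in $t$. The numerator has derivative
$$2F(p)F(q)\{q\phi(q)/F(q)-p\phi(p)/F(p)\},$$
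which is nonnegative by (4). So $\alpha'$ is nondecreasing on $[0,d]$. The claims follow from $\alpha(d)=1$ and $H'=2\omega/\alpha'(H)$. $\square$

An optimal split lies midway between the two group means (cf., Hartigan (1978)). For a window centered at distance $\tau\ge0$ from the edge and cut at distance $a$, put $T=\tau+S$ and
$$\Gamma(a,\tau)=2H(a)-E\{H(T)\mid T>a\}-E\{H(T)\mid T<a\}.$$

**Lemma 2.** *Near the origin, $\Gamma(a,\tau)=\gamma_1a-\gamma_2\tau+o(|a|+\tau)$ with $0<\gamma_2<\gamma_1$. For each $\kappa>0$ there is $c_1>0$, independent of $d$, such that if $|a|\le1-\kappa$ and $|a-\tau|\le1-\kappa$, then*
$$c_1\tau<a<(1-c_1)\tau\qquad\text{or}\qquad|\Gamma(a,\tau)|\ge c_1(|a|+\tau).$$

*Proof.* The function $\Gamma$ has partial derivatives that are continuous in $(a,\tau,d)$. With $m=E|H(S)|$, differentiation at the origin gives
$$\gamma_1=2H'(0)-4\omega(0)m,\qquad\gamma_2=2EH'(S)-4\omega(0)m .$$
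Lemma 1 gives $\gamma_2<\gamma_1$. Since $m=\int_0^1H'(1-A)$ and $A(s)\ge s$ on $[0,1]$,
$$\gamma_2=4\omega(0)\int_0^1H'(s)\{\sqrt{1-s^2}-1+A(s)\}\,ds>0 .$$

Let $Q(v,w)=P(S>v+w\mid S>v)$ for $|v|<1$ and $w>0$. As $\omega$ is strictly log-concave, $Q$ decreases in $v$, strictly where it is positive. Integration by parts gives
$$\Gamma(a,\tau)=\int_0^\infty\{H'(a-w)Q(\tau-a,w)-H'(a+w)Q(a-\tau,w)\}\,dw .$$
If $a\ge\tau$, each factor of the first product is at least the corresponding factor of the second. If $a\le0$, both inequalities are reversed. In either case one inequality is strict for small $w$, unless $a=\tau=0$. So every zero of $\Gamma$ other than the origin satisfies $0<a<\tau$.

Suppose that no $c_1$ works, and take a convergent sequence of counterexamples with $c_1\to0$. Its limit is a zero of $\Gamma$ with $a\notin(0,\tau)$, so it is the origin. Along a subsequence, $(a,\tau)/(|a|+\tau)$ tends to a nonzero vector $(p,q)$ with $q\ge0$, $p\notin(0,q)$ and $\gamma_1p=\gamma_2q$. This contradicts $0<\gamma_2<\gamma_1$. $\square$

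## B Technical Details

Put
$$\eta=r/h,\qquad\zeta=\sqrt{\log n}/k,\qquad\xi=C_*(h+\zeta),$$
where $C_*$ is large and depends only on $M$. Note that $h\xi=C_*(h^2+\sqrt{\log n}/n)$. We take $\delta_0$ so small that $\psi\ge\phi/2$ on $[-2M-1,2M+1]$. Every constant that multiplies $\delta$ below depends only on $M$, so further reductions of $\delta_0$ are not circular.

Let $\mathcal G$ be the event that, for all bandwidths, windows, real $t$ and half-planes $\Pi$, the sums
$$\sum_{O(x)}\big[1\{Z(y)\le t\}-P\{Z(y)\le t\}\big],\qquad\sum_{O(x)\cap\Pi}K_y\varepsilon(y),\qquad\sum_{O(x)\cap\Pi}\{|\varepsilon(y)|-E|\varepsilon|\}$$
are at most $CN\zeta$ in absolute value. A window has $O(N^2)$ half-plane sections, and by monotonicity it suffices to check $N$ values of $t$. Sub-Gaussian tail bounds and a union bound give $P(\mathcal G)\ge1-n^{-4}$.

For a pixel $x$, put $\tau=\mathrm{dist}(x,\partial D)/h$. If $\tau\le4$, let $x^*$ be the nearest edge point. Subtract a constant so that the two levels at $x^*$ are $\pm d$. We treat $x$ on the brighter side, the other case being symmetric. Let $\nu$ be the unit normal pointing to that side, and put
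$$s(y)=\langle y-x^*,\nu\rangle/h,\qquad\beta(s)=d\int\mathrm{sgn}(s-\langle u,\nu\rangle/h)\,g_{x^*}(du).$$
The function $\beta$ is odd and nondecreasing, and it equals $d$ for $s>\eta$.

Within distance $7h$ of $x^*$, the edge lies within $Ch^2$ of its tangent. So for $\eta\le1$ and $|y-x|\le2h$, conditions (C1) and (C2) give
$$\beta(s(y)-Ch)-Ch\le G\{f\}(y)\le\beta(s(y)+Ch)+Ch. \tag{6}$$
We also use a lattice count: the empirical distribution function of $s(\cdot)$ over $O(y)$ is within $C/k$ of that of $s(y)+S$.

**Lemma 3.** *Suppose that $\mathcal G$ holds, $\eta\le1/4$ and $\xi$ is small. If $\tau>4$, then $|\tilde a(y)-f(x)|\le\xi$ on $O(x)$. If $\tau\le4$, there is an odd, nondecreasing, $C$-Lipschitz function $\tilde H$ with $|\tilde H|\le d$ such that*
$$|\tilde a(y)-\tilde H(s(y))|\le\xi\ \text{ on }O(x),\qquad|\tilde H(s)-H(s)|\le C(\eta+\delta)|s|. \tag{7}$$
*If $\eta\le\kappa/2$, then $\tilde H$ increases at rate at least $c(\kappa)>0$ on $[-1+\kappa,1-\kappa]$.*

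*Proof.* Let $\Theta(t,s)=\int\Psi(t-\beta(w))\,\omega(w-s)\,dw$, and define $\tilde H$ by $\Theta(\tilde H(s),s)=1/2$. By symmetry, $\tilde H$ is odd and bounded by $d$. For $|t|\le d+1$ we have $c\le\partial_t\Theta\le C$. For the same $t$, the function $\Theta(t,\cdot)$ is the convolution of $\omega$ with a nonincreasing function. The total decrease of that function lies in $[c,1]$ and takes place on $[-\eta,\eta]$. This proves the monotonicity of $\tilde H$ and both slope bounds.

Next, consider
$$\int_{-\eta}^{\eta}\{\Psi(t-\beta(w))-\Psi(t-d\,\mathrm{sgn}\,w)\}\,\omega(w-s)\,dw .$$
It vanishes at $t=s=0$, is $C\eta$-Lipschitz for $|s|\le1/2$, and is always $O(\eta)$. Hence it is $O(\eta(|t|+|s|))$. Replacing $\Psi$ by $\Phi$ in the unblurred mixture changes it by $O(\delta(|t|+|s|))$, because $\Psi-\Phi$ is odd and $\delta$-Lipschitz. Taking $t=H(s)$ proves the second bound in (7).

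By (6), the lattice count and $\mathcal G$, the center weighted empirical distribution function of $Z$ over $O(y)$ is within $C(h+\zeta)$ of $\Theta(\cdot,s(y))$. This proves the first bound. If $\tau>4$, the same argument applies with $\Psi(\cdot-f(x))$ in place of $\Theta$. $\square$

Let $\bar c$ be the midpoint of the two group means $\bar\mu_-<\bar\mu_+$. The chosen split minimizes the within-group sum of squares. Therefore
$$\text{values in the lower group}\ \le\ \bar c\ \le\ \text{values in the upper group}, \tag{8}$$
since otherwise a cut at $\bar c$ would reduce that sum. Define
$$u_*=\tfrac12\min_{1/M\le d\le M}\{d-H(1/2)\}>0, \tag{9}$$
and fix $\tau_1\in(3/2,2)$ such that $d-H(\tau_1-1)\le u_*/2$ for all these $d$.

**Lemma 4.** *There are $\eta_0\in(0,1/8]$, depending only on $M$, and $\xi_0>0$ with the following property. Suppose that $\mathcal G$ holds, $\eta\le\eta_0$, $\xi\le\xi_0$ and $\tau\le\tau_1$. Then $\tilde H(a)=\bar c$ for some $a$, and:*

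*(a) A pixel $y\in O(x)$ is in the upper group if $s(y)>a+C\xi$, and in the lower group if $s(y)<a-C\xi$. Also $|c_0-\bar c|\le C\xi$.*

*(b) Either $c_1\tau<a<(1-c_1)\tau$, or $|a|+\tau\le C\xi$.*

*(c) In (2), $\sum w_y\ge cN$ and $|\sum w_y\varepsilon(y)|\le CN\xi$.*

*Proof.* Since $\tau\le\tau_1<2$, the mean absolute deviation of $H(\tau+S)$ is bounded below. By (7), so is that of $\tilde a$ over $O(x)$. A split at the mean has between-group variance at least the square of this deviation. The optimal split, with group proportions $p$ and $1-p$, thus satisfies $p(1-p)(\bar\mu_+-\bar\mu_-)^2\ge c$.

As $|\tilde a|\le d+\xi$, each of $p$, $1-p$ and $\bar\mu_+-\bar\mu_-$ is bounded below, and $|\bar c|\le d-c$. So $a$ exists and $|a|\le1-\kappa$ for a constant $\kappa>0$. The membership claims follow from (7), (8) and the lower slope bound. The bounds on $p$ then give $|a-\tau|\le1-\kappa$, after reducing $\kappa$. Each group contains a pixel with $|s(y)-a|\le C\xi$, so $|c_0-\bar c|\le C\xi$. This proves (a).

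By (a),
$$2\tilde H(a)=E\{\tilde H(T)\mid T>a\}+E\{\tilde H(T)\mid T<a\}+O(\xi).$$
The function $\tilde H-H$ is odd, so its two conditional means cancel when $a=\tau=0$. In general, the two conditional laws are within $C(|a|+\tau)$ of those at the origin in total variation. Together with (7), this gives
$$|\Gamma(a,\tau)|\le C(\eta+\delta)(|a|+\tau)+C\xi .$$
For small $\eta_0$ and $\delta_0$, Lemma 2 gives (b).

We prove (c) when $x$ is in the upper group, the other case being the same. We have $\tilde a_{\rm ext}-c_0\ge\bar\mu_+-\bar c-C\xi\ge c$. On a cap $\{s>\tau+1-c\}$ of small fixed depth, the argument of $L$ is close to $1$. Since $L(1)\ge1$, we get $\sum w_y\ge cN$.

Write $w_y=K_y\ell(\tilde a(y))$ on the group and $w_y=0$ off it, where $\ell$ is nonnegative, bounded, nondecreasing and $C$-Lipschitz. Put $w^0_y=K_y1\{s(y)>a\}\ell(\tilde H(s(y)))$. The factor multiplying $K_y$ is a mixture of half-plane indicators with bounded total mass. So $|\sum w^0_y\varepsilon(y)|\le CN\zeta$ on $\mathcal G$, although this factor depends on the data. Moreover,
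$$|w_y-w_y^0|\le C\xi+C\,1\{|s(y)-a|\le C\xi\}.$$
The third sum in the definition of $\mathcal G$ now gives $\sum|w_y-w^0_y||\varepsilon(y)|\le CN\xi$. $\square$

We fix $\theta=\eta_0/10$ in the test image. In each strip $I_j$ we use only the middle half of the rows, so that no window leaves the strip.

The following counting argument is used three times. Take a rectangle of pixels with at least $cn$ rows. Suppose that each pixel carries an event of probability at least $c$, determined by the noise within $2k$ rows of it. Rows that are congruent modulo $4k+1$ are independent. By Hoeffding's inequality, a fixed positive fraction of the events occurs, except with probability at most $Cke^{-cn/k}$. Under (C5), these probabilities sum to $o(1)$ over all $k$.

**Lemma 5.** *For data from $(f^*,g^*)$, with probability tending to one, all bandwidths satisfy*
$$k^{-2}\le C\mathcal E(k),\qquad h^2+r\Lambda(cr/h)^2\le C\left\{\mathcal E(k)+\sqrt{\log n}/n\right\}. \tag{10}$$

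*Proof. Step 1: the term $k^{-2}$.* Take a pixel in $I_1$ with $x_1\ge3/4$, and let $X_1,X_2$ be the errors of $\hat a$ and $\hat f_c$. They depend on $O(k^2)$ noise variables. Adding $t$ to all these variables adds $t$ to both errors. Because the Fisher information is finite, it changes the joint law of the variables by at most $Ck|t|$ in total variation.

Choose $t_0=c/k$ so that this bound is at most $1/6$ at $t=2t_0$. For every outcome, some $t\in\{0,t_0,2t_0\}$ satisfies $\min_i|X_i+t|\ge t_0/2$. Hence $P(\min_i|X_i|\ge t_0/2)\ge1/3-1/6$. The counting argument proves the first bound. That bound implies the second one for bounded $k$, so we now take $k$ large.

*Step 2: the term $h^2$.* We may assume $h\ge C'\zeta$ for a large constant $C'$, since otherwise $h^2\le C'\sqrt{\log n}/n$. Then $\xi\le2C_*h$. On $I_2$ the image near the edge is $d\,\mathrm{sgn}(s)+h|s|$ with $d=d_*$, and there is no blur. Let $\varrho$ stand for any quantity of size $O(\delta h+\zeta)+o(h)$. Expanding the equation for the median in $h$ gives
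$$\tilde a(y)=\tilde H(s(y))+hJ(s(y))+\varrho,$$
where
$$J(s)=\frac{E\left[\phi\{H(s)-d\,\mathrm{sgn}(s+S)\}\,|s+S|\right]}{E\,\phi\{H(s)-d\,\mathrm{sgn}(s+S)\}} .$$

The function $J$ is even and continuous. For $0<s<1$, the conditional mean of $|s+S|$ is $\int_0^\infty Q(-s,w)\,dw$ given $s+S>0$, and $\int_0^\infty Q(s,w)\,dw$ given $s+S<0$. The first is the larger, and it also receives the larger factor $\phi$. Thus $J(s)\ge E|s+S|>E|S|=J(0)$, and so $\gamma:=EJ(S)-J(0)>0$.

Let $0<\tau\le h$. Lemma 4 gives $a=O(h)$ and $\bar c=O(h)$. For $s(y)=O(h)$ we have $\tilde a(y)=H'(0)s(y)+hJ(0)+\varrho$. Up to an error $\varrho$, the groups are therefore separated at $a'=\{\bar c-hJ(0)\}/H'(0)$. Insert the expansion of $\tilde a$ into $2\bar c=\bar\mu_++\bar\mu_-$, and treat $\tilde H-H$ as in Lemma 4. This gives
$$\gamma_1a'-\gamma_2\tau=2\gamma h+\varrho .$$
For small $\delta_0$ and large $C'$, it follows that all pixels with $0<\tau\le ch$ belong to the lower group. At these pixels $\hat f_c=-d+O(\xi)$ and $\hat a=O(\xi)$, while $f^*\ge d$. They fill at least $chk$ columns, so $\mathcal E(k)\ge ch^2$.

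*Step 3: the blur term when $r\ge10h$.* Take the pixels of $I_3$ with $r/4\le|x_1-1/2|\le r/2$. The blurred image is linear within distance $2h$ of them, and $|G\{f^*\}(x)|\le d_*/2$. The variable $X=\hat f_c(x)-G\{f^*\}(x)$ has the same law at all these pixels. If $P(X\le0)\ge1/2$, use the bright side of the edge, and otherwise use the dark side. On that side $|\hat f_c-f^*|\ge d_*/2$ with probability at least $1/2$. Also $|\hat a-f^*|\ge d_*/4$ with probability at least $3/4$. The counting argument gives $\mathcal E(k)\ge cr$.

*Step 4: the blur term when $r<10h$.* Work on $I_4$, and write $\eta=\theta r/h\le\eta_0$ for the relative extent there. If $\eta\le C'\xi$, then $r\le Ch\xi$ and Step 2 suffices. So let $\eta>C'\xi$ with $C'$ large, and take $\eta/4\le\tau\le\eta/2$.

By Lemma 4, $x$ is in the upper group and $0<a<\eta/2$. The pixels with $5\eta/8\le s(y)\le7\eta/8$ are also in that group. They satisfy $\tilde a(y)-c_0\ge c\eta$ and $G\{f^*\}(y)\le7d_*/8$, and their total weight is at least $cN\eta L(c\eta)\ge cN\Lambda(c\eta)$. Since $G\{f^*\}\le d_*$ throughout the window,
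$$f^*(x)-\hat f_c(x)\ge c\Lambda(c\eta)-C\xi .$$
The error of $\hat a$ at $x$ is at least $d_*/2$. These pixels $x$ fill a number of columns of order $nr$, so $\mathcal E(k)\ge cr\Lambda(c\eta)^2-Cr\xi^2$. As $r\xi^2\le Ch\xi$, Step 2 completes the proof. $\square$

**Lemma 6.** *Fix $u_0,C'>0$. Let $x$ be a pixel in $I_1$ with $0<\tau\le1/4$ and $|d_*B(\tau)-\tilde H(\tau)|\le C'/k$. For all large $k$,*
$$P\left\{|\hat a(x)-\tilde a(x)|\le u_0/k,\ |\hat a(x)-f^*(x)|\ge d_*/2\right\}\ge c .$$

*Proof.* We have $E\hat a(x)=d_*B(\tau)+O(1/k)$ and $B(1/4)<0.43$. So the second event has probability tending to one. For the first event, it suffices to show that every sequence of such pixels with $k\to\infty$ has a subsequence along which $k(\hat a-\tilde a)$ has a nondegenerate normal limit.

Put $t=\tilde H(\tau)$, and let $\hat F$ be the center weighted empirical distribution function on $O(x)$. The lattice count gives $E\hat F(t)=1/2+O(1/k)$. Along a subsequence, $k\{E\hat F(t+z/k)-1/2\}\to b+pz$ for every $z$, with $b$ finite and $p>0$. The variance of $k\{\hat F(t+z/k)-\hat F(t)\}$ is $O(1/k)$. Since $\hat F$ is monotone, it follows as in Ghosh (1971) that
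$$k(\tilde a-t)=-\left[b+k\{\hat F(t)-E\hat F(t)\}\right]/p+o_P(1).$$
Up to a bounded nonrandom term and $o_P(1)$, the statistic $k(\hat a-\tilde a)$ is therefore
$$\frac1k\sum_{y\in O(x)}\left[K_y\varepsilon(y)+\frac{1\{Z(y)\le t\}-P\{Z(y)\le t\}}{\pi p}\right].$$
The summands are independent and have bounded third moments. Conditioning on the indicator shows that each has variance at least $cK_y^2$. Lyapunov's theorem gives the required limit along a further subsequence. $\square$

### *Proof of Proposition 1.*

We always have $\mathrm{MSE}(\hat f_{k,u})\ge\mathcal E(k)$. On the event of Lemma 6, the error of $\hat f_{k,u}(x)$ is at least $d_*/2$ for every $u\ge u_0/k$.

(a) On $I_1$ we have $\tilde H=H$. The function $d_*B-H$ is odd and smooth near zero, and its derivative vanishes there. Hence it is $O(\tau^3)$, and Lemma 6 applies for $0<\tau\le k^{-1/3}$. By the counting argument and (10), with probability tending to one, all $k$ and all $u\ge u_0/k$ satisfy
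$$\mathrm{MSE}(\hat f_{k,u})\ge c\,(k^{-2}+k^{2/3}/n)\ge cn^{-3/4}.$$
This absorbs the term $\sqrt{\log n}/n$ in (10). As $L(0)>0$, we obtain
$$\mathrm{MSE}(\hat f_{k,u})\ge c\left\{k^{2/3}/n+h^2+r\min(1,r/h)^2\right\}.$$
If $h\ge r$, the last term is $r^3/h^2$. Its geometric mean with $h^2$ is $r^{3/2}$, and
$$(k^{2/3}/n)^{3/4}(r^3/h^2)^{1/4}=r^{3/4}n^{-1/4}.$$
If $h<r$, the last term is $r$. Since $r>1/n$, it exceeds both of these quantities.

(b) With $d=d_*$, put $\alpha_0(t)=A(B^{-1}(t/d))$ for small $|t|$. The function $\alpha_0-\alpha$ is smooth, odd and $O(|t|^3)$. Let $\chi$ be smooth, even, supported in $[-1,1]$, and equal to $1$ near zero. For small $t_1>0$ and $t\ge-d$, define
$$F_1(d+t)=F(d+t)+\tfrac12\chi(t/t_1)\{\alpha_0(t)-\alpha(t)\}\{F(d+t)+F(d-t)\}.$$
Extend $F_1$ as an odd function, and put $\psi=F_1'$. The correction is supported near $\pm d$ and has $C^2$ norm $O(t_1)$. For small $t_1$, the function $\psi$ is thus a smooth unimodal density that satisfies (C3) and is within $O(t_1)$ of $\phi$ in $C^1$.

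The correction is odd in $t$, so replacing $F$ by $F_1$ leaves the denominator in (5) unchanged. The ratio becomes $\alpha_0(t)$ for small $|t|$. Consequently, on $I_1$ we have $\tilde H(\tau)=d_*B(\tau)$ on a fixed interval $[0,\tau_0]$.

Lemma 6 now applies on at least $ck$ columns. As in (a), we obtain
$$\mathrm{MSE}(\hat f_{k,u})\ge c\left\{k^{-2}+h+r\Lambda(cr/h)^2\right\}.$$
The first two terms sum to at least $n^{-2/3}$. If $h\le cr$, the third equals $r$, and otherwise the second exceeds $cr$. $\square$

### *Proof of Proposition 2.*

(a) Rescaling $h$ in (10) gives $\mathcal E(k)\ge cb_L(r)-\sqrt{\log n}/n$. This proves the second claim. If $\mathcal E(k)\le\sqrt{\log n}/n$, then (10) gives $k^2\le Cn\sqrt{\log n}$. Hence $\mathcal E(k)\ge c/(n\sqrt{\log n})$ in all cases. This proves the first claim when $b_L(r)\le C\sqrt{\log n}/n$.

(b) Since $L$ is nondecreasing, $\Lambda(t)\le t$, and therefore $r^2\le b_L(r)\le2r^{3/2}$. For large $C_0$, the stated bandwidth satisfies (C5), $\eta\le\eta_0$ and $k^{-2}\le1/n$, and $\xi\to0$. The estimate is bounded by $M+\max|\varepsilon|$, so the complement of $\mathcal G$ contributes $o(1/n)$ to the risk. We work on $\mathcal G$.

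By Lemma 3, the range of $\tilde a$ over $O(x)$ is $d-H(\tau-1)+O(\eta+\delta+\xi)$ when $\tau\le4$, and at most $2\xi$ when $\tau>4$. By (9), clustering is used whenever $\tau\le3/2$ and never when $\tau>\tau_1$.

For $\tau>3/2$, the edge is farther than $h+r$ from $x$. Then $E\{\hat a(x)-f(x)\}^2\le C(h^2+k^{-2})$. This accounts for all pixels where clustering is not used.

By (C1), at most $Cn^2(t+1/n)$ pixels of $\Omega_n$ lie within distance $t$ of the edge. Let $C_1$ be large. For $\tau\le C_1\xi$, Lemma 4(c) shows that the error of $\hat f_c$ is bounded. These pixels contribute $O(h\xi)$.

For $C_1\xi<\tau\le\tau_1$, Lemma 4 shows that $x$ is in the upper group and that this group lies in $\{s\ge c_1\tau/2\}$. By (6), $G\{f\}(y)=f(x)+O(h)$ whenever $s(y)>\eta+Ch$. The group can contain other pixels only if $\tau\le C\eta$, and in that case $\xi\le C\eta$. There are at most $CN\eta$ such pixels, and they satisfy $\tilde a(y)-c_0\le C\eta$. Their share of the total weight is at most $C\eta L(\min(C\eta,1))\le C\Lambda(C_2\eta)$ for some constant $C_2$. With Lemma 4(c), this gives
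$$|\hat f_c(x)-f(x)|\le C\xi+C\Lambda(C_2\eta)\,1\{\tau\le C\eta\}.$$
Summing over all pixels,
$$E\,\mathrm{MSE}(\hat f_k^{\rm mod})\le C\left\{h^2+\sqrt{\log n}/n+r\Lambda(C_2r/h)^2\right\}.$$
For $r>0$, the infimum defining $b_L(r)$ is attained at some $h_L\le\sqrt{b_L(r)}$. If $C_0\ge C_2$, then $h\ge C_2h_L$, and the last term is at most $b_L(r)$. Since $h^2\le CR$, the proof is complete. $\square$

### *Proof of Proposition 3.*

The bound $c/n$ is classical, and we recall the argument. Take no blur, levels $\pm1$, and the edge
$$x_1=\lfloor n/2\rfloor/n+cn^{-2}\sum_{j=1}^n\sigma_j\,\chi(2(nx_2-j)),$$
with $\chi$ as above and independent uniform signs $\sigma_j$. Condition (C1) holds for small $c$. Each sign changes the value of exactly one pixel. The Bayes risk at each of these $n$ pixels is a positive constant.

For the bound $cr^2$, we may assume $r^2\ge16/n$. Put $t=x_1-1/2$ and $\Delta=r^2/8$. Let $U$ be uniform on $[-r/8,r/8]$. For $|b|\le\Delta$, let $g^{(b)}$ be the law of the horizontal displacement $\pm(r/2-b+U)$, with an independent uniform sign. Compare two scenes with levels $\pm1$:

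- a step at $t=0$, with psf $g^{(0)}$ everywhere;
- a step at $t=\Delta$, with psf $g^{(b(t))}$, where $b(t)=\Delta\max\{-1,\min(1,8t/r)\}$.

The total variation distance between $g^{(b)}$ and $g^{(b')}$ is at most $4|b-b'|/r$. The second psf therefore has Lipschitz constant at most $32\Delta/r^2=4$, and both scenes belong to $\mathcal F_r$.

In both scenes the blurred image equals
$$\begin{cases}P(r/2+U<t),&t\ge r/8,\\ 0,&|t|\le r/8,\\ -P(r/2+U<-t),&t\le-r/8.\end{cases}$$
So the data have the same law under the two scenes. The true images differ by $2$ on at least $n\Delta-1\ge n\Delta/2$ columns. Every estimator thus has risk at least $\Delta/2$ on one of them. $\square$
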